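\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\w}{\widehat}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}

\title{On rational predictors for band-limited and high-frequency
time series: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Dokuchaev's theorem on the weak
predictability of square summable band-limited and high-frequency
sequences. The predictors are stable rational filters defined by one
formula. The proof uses a comparison of two distances in the plane,
the binomial formula, and Parseval's identity. It gives all three
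statements of the theorem at once, covers every absolutely summable
anti-causal kernel, and yields convergence in the $\ell_2$ operator
norm on each of the two classes, for a given cutoff frequency in
$(0,\pi)$.
\end{abstract}

\section{Introduction}
We consider deterministic prediction of square summable sequences
whose spectrum has a gap at high or at low frequencies. Dokuchaev
(2012a, Theorem 1) proved that a convolution of the future of such a
sequence with a first order anti-causal kernel can be approximated by
causal convolutions of its past. His proof adapts a continuous time
construction from Dokuchaev (2008). It cancels the pole of the target
transfer function by a factor containing the exponential of a
fraction fitted to that pole and to the band. This requires a sign
analysis and, since the factor does not converge at the band edge,
dominated convergence.

There are other approaches to closely related statements. Polynomial
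predictors for individual future values can be found in Vaidyanathan
(1987), Romanov and Ordentlich (2019), and Huang and Zhang (2026); the
last two papers transfer Chebyshev polynomials from an interval to the
spectral arc. Dokuchaev (2012b) gave an exponential one-step
predictor. Dokuchaev (2023) obtained rational predictors from the
Stone--Weierstrass theorem and from a truncated exponential series;
their pole lies on the unit circle, so they are not admissible in the
present setting. One can also deduce the theorem from Runge's
approximation theorem, which then carries the whole difficulty.

The proof below needs no approximation theorem, special polynomials,
or dominated convergence. It rests on the following observation: if
$c$ and $p$ are distinct real numbers and $c$ lies between $p$ and
$\Re z$, then $|z-c|<|z-p|$. The poles of the target play no role.
As a result, the same argument covers all absolutely summable
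anti-causal kernels, and also the endpoint $q=2$ omitted from
statement (iii) of the original theorem.

Several ingredients are borrowed. Multiplying the target by a factor
that is close to 1 on the spectrum and restores causality is the
scheme of Dokuchaev (2008, 2012a). Powers of a first order error
filter go back to Wainstein and Zubakov (1962) and to Brown (1972),
who used $(1-z^{-1}\cos\Omega)^m$ for bandwidths $\Omega<\pi/2$. We
take Brown's filter and allow its pole to move away from the origin,
which removes the restriction on $\Omega$; a singularity is placed in
a similar way in Dokuchaev (2012b). Powers of a one-step predictor are
used for longer horizons in Dokuchaev (2023, Section 6), and a double
power similar to ours appears in the proof of the Weierstrass theorem
by Kuhn (1964). What is offered here is their combination into
formula (\ref{pred}) and the resulting proof.

\section{Definitions}
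Let $\T=\{z\in\mathbb{C}:|z|=1\}$, and let $\ell_r$,
$1\le r\le\infty$, be the usual spaces of two-sided complex sequences.
The Z-transform $X=\Z x$ is $X(z)=\sum_t x(t)z^{-t}$. For
$x\in\ell_2$, it is regarded as an element of $L_2(\T)$. We write
$\|X\|_{L_q}$ for the norm, possibly infinite, of $X(e^{i\omega})$ in
$L_q(-\pi,\pi)$. Parseval's identity reads
$\|x\|_{\ell_2}=(2\pi)^{-1/2}\|X\|_{L_2}$. The Hardy spaces $H^r$
refer to the domain $\{|z|>1\}\cup\{\infty\}$. Thus $H^\infty$
consists of the bounded holomorphic functions on this domain, and
$H^\infty\subset H^2$.

\begin{definition}
Let $\ell_1^-$ be the set of $k\in\ell_1$ with $k(t)=0$ for $t>0$.
Let $\w\K$ be the set of $\w k\in\ell_\infty$ with $\w k(t)=0$ for
$t<0$ and $\Z\w k\in H^\infty\cap H^2$.
\end{definition}

For $x\in\ell_2$, $k\in\ell_1^-$, and $\w k\in\w\K$, the target and
its prediction are
\[
y(t)=\sum_{s=t}^{\infty}k(t-s)x(s),\qquad
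\w y(t)=\sum_{s=-\infty}^{t}\w k(t-s)x(s).
\]
The prediction produced by a kernel $\w k_m$ is denoted by $\w y_m$.
The following notions are those of Dokuchaev (2012a).

\begin{definition}
Let $\X\subset\ell_2$, $\widetilde\K\subset\ell_1^-$, and
$r\in[1,\infty]$.
\begin{itemize}
\item[(i)] The class $\X$ is weakly $\ell_r$-predictable with respect
to $\widetilde\K$ if each $k\in\widetilde\K$ admits a sequence
$\{\w k_m\}\subset\w\K$ such that $\|y-\w y_m\|_{\ell_r}\to0$ for all
$x\in\X$.
\item[(ii)] The class $\X$ is weakly $\ell_r$-predictable with respect
to $\widetilde\K$ uniformly in a norm $\|\cdot\|$ if each
$k\in\widetilde\K$ and $\e>0$ admit a kernel $\w k\in\w\K$ such that
$\|y-\w y\|_{\ell_r}\le\e\|\Z x\|$ for all $x\in\X$.
\end{itemize}
\end{definition}

\section{The main result}
Fix $\Omega\in(0,\pi)$, put $c=\cos\Omega$, and consider the closed
arcs
\[
\Gamma_L=\{z\in\T:\Re z\ge c\},\qquad
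\Gamma_H=\{z\in\T:\Re z\le c\}.
\]
They correspond to the frequencies $|\omega|\le\Omega$ and
$\Omega\le|\omega|\le\pi$. The band-limited class $\X_L$ and the
high-frequency class $\X_H$ consist of the $x\in\ell_2$ such that
$\Z x=0$ a.e.\ on $\T\setminus\Gamma_L$ and on $\T\setminus\Gamma_H$,
respectively.

\begin{theorem}\label{main}
With respect to $\ell_1^-$, each of the classes $\X_L$ and $\X_H$ is
\begin{itemize}
\item[(i)] weakly $\ell_2$-predictable;
\item[(ii)] weakly $\ell_\infty$-predictable uniformly in the norm
$\|\cdot\|_{L_2}$;
\item[(iii)] weakly $\ell_2$-predictable uniformly in the norm
$\|\cdot\|_{L_q}$, for every $q\in[2,\infty]$.
\end{itemize}
\end{theorem}

Theorem 1 of Dokuchaev (2012a) is this statement with $q>2$ and with
$\ell_1^-$ replaced by the class $\K_0$ of bounded $k$ that vanish for
$t>0$ and satisfy
\[
(\Z k)(z)=\frac{z+b}{z+a},\qquad a,b\in\mathbb{R},\quad |a|>1.
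\]
For such a kernel, the geometric series gives
$|k(-j)|=|b-a|\,|a|^{-j-1}$ for $j\ge1$. Hence $\K_0\subset\ell_1^-$,
and Theorem \ref{main} contains the original result.

\section{On processes of mixed type}
The application to ideal filters given in Dokuchaev (2012a) extends to
the larger class of kernels. Suppose that $x=x_L+x_H$, where
$x_L\in\X_L$ and $x_H\in\X_H$, and that the past of each component is
observable.

\begin{corollary}\label{mixed}
For every $k\in\ell_1^-$ and $\e>0$, there are kernels
$\w k_L,\w k_H\in\w\K$, independent of $x$, whose respective outputs
$\w y_L,\w y_H$ for the inputs $x_L,x_H$ satisfy
\[
\|y-\w y_L-\w y_H\|_{\ell_2}
\le\e\left(\|x_L\|_{\ell_2}+\|x_H\|_{\ell_2}\right).
\]
\end{corollary}

\section{Proofs}
For the class $\X_L$, let $\Gamma=\Gamma_L$ and take any $p\in(-1,c)$.
For the class $\X_H$, let $\Gamma=\Gamma_H$ and take any $p\in(c,1)$.
Given $k\in\ell_1^-$, let $K=\Z k$ and set, for $m=1,2,\dots$,
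\begin{equation}\label{pred}
B(z)=\frac{z-c}{z-p},\qquad
\w K_m(z)=\bigl(1-B(z)^m\bigr)^m\,\sum_{j=0}^{m}k(-j)z^j .
\end{equation}

\begin{lemma}\label{lem}
\begin{itemize}
\item[(i)] $\w K_m=\Z\w k_m$ for some $\w k_m\in\w\K\cap\ell_1$.
\item[(ii)] The numbers
$\delta_m=\max_{z\in\Gamma}|\w K_m(z)-K(z)|$ tend to $0$ as
$m\to\infty$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{lem}.} Since $B(\infty)=1$, we have
$1-B(z)^m=O(|z|^{-1})$ as $z\to\infty$. So the first factor of
$\w K_m$ is $O(|z|^{-m})$, while the second is $O(|z|^m)$. The
rational function $\w K_m$ is therefore bounded at infinity, and its
only possible pole is $p$. Hence it has an expansion
$\sum_{t\ge0}\w k_m(t)z^{-t}$ that converges absolutely for $|z|>|p|$.
As $|p|<1$, this gives $\w k_m\in\ell_1$ and $\w K_m\in H^\infty$,
which proves (i).

Let $z\in\Gamma$. By the choice of $p$, we have
$|\Re z-c|<|\Re z-p|$. The numbers $z-c$ and $z-p$ have the same
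imaginary part, so $|B(z)|<1$. Since $\Gamma$ is compact,
$\rho=\max_\Gamma|B|<1$. By the binomial formula,
\begin{equation}\label{binom}
\max_\Gamma\bigl|(1-B^m)^m-1\bigr|
\le(1+\rho^m)^m-1\le e^{m\rho^m}-1\to0 .
\end{equation}
Thus the first factor of $\w K_m$ tends to 1 uniformly on $\Gamma$.
The second factor tends to the bounded function $K$ uniformly on $\T$,
because $k\in\ell_1^-$. This proves (ii). $\Box$

\medskip
{\it Proof of Theorem \ref{main}.} Let $x$ belong to the class under
consideration, and let $X=\Z x$. The sequence $y-\w y_m$ is the
convolution of $k-\w k_m\in\ell_1$ with $x\in\ell_2$, so its
Z-transform is $(K-\w K_m)X$. Since $X=0$ a.e.\ outside $\Gamma$,
Parseval's identity gives
\begin{equation}\label{est}
\|y-\w y_m\|_{\ell_\infty}\le\|y-\w y_m\|_{\ell_2}
\le\delta_m\|x\|_{\ell_2}
\le\delta_m(2\pi)^{-1/q}\|X\|_{L_q},\qquad 2\le q\le\infty,
\end{equation}
where the last step also uses H\"older's inequality. The kernels
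$\w k_m$ and the numbers $\delta_m$ do not depend on $x$, and
$\delta_m\to0$. Statements (i)--(iii) follow. $\Box$

\medskip
To obtain Corollary \ref{mixed}, apply (\ref{est}) to $x_L$ and to
$x_H$ with $m$ large, and add the two estimates.

\section{On the size of the prediction error and the effect of noise}
This section is not needed for the proof; it makes the estimates
explicit. Let $d=|c-p|$. For $z\in\Gamma$, we have
$|\Re z-p|=|\Re z-c|+d$, and therefore $|z-c|^2\le|z-p|^2-d^2$. Since
$|z-p|\le2$, it follows that $\rho^2\le1-d^2/4$. By (\ref{pred}) and
(\ref{binom}),
\[
\delta_m\le\|k\|_{\ell_1}\bigl(e^{m\rho^m}-1\bigr)+\sum_{j>m}|k(-j)|.
\]
In particular, $\delta_m=O(m\rho^m+|a|^{-m})$ for a fixed $k\in\K_0$.

Suppose now that $x=x_0+\eta$, where $x_0$ belongs to the class for
which the predictor was designed, and $\eta\in\ell_2$ is an arbitrary
noise. On the whole of $\T$, we have $|B|\le M$, where
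$M=1+d/(1-|p|)$. Hence $|\w K_m|\le(1+M^m)^m\|k\|_{\ell_1}$ on $\T$,
and Parseval's identity gives
\[
\|y-\w y_m\|_{\ell_2}\le\delta_m\|x_0\|_{\ell_2}
+\bigl(1+(1+M^m)^m\bigr)\|k\|_{\ell_1}\|\eta\|_{\ell_2}.
\]
For a fixed $m$, the second term vanishes as $\|\eta\|_{\ell_2}\to0$,
but its coefficient grows rapidly with $m$. Formula (\ref{pred}), which
defines a filter of order at most $m^2$, was chosen for the brevity of
the proof. We do not claim that its order or its sensitivity to noise
is optimal.

\section{Concluding remarks}
\begin{itemize}
\item The factor $(1-B^m)^m$ is the same for all kernels $k$. It has
real coefficients, so $\w k_m$ is real whenever $k$ is real.
\item For $\X_L$ with $\Omega<\pi/2$, one may take $p=0$. Then $B^m$
is the error filter of Brown (1972), and $\w k_m$ has finite support.
\item Finite memory suffices for every $\Omega\in(0,\pi)$. Indeed,
discarding the values $\w k_m(t)$ with $t>N$ increases $\delta_m$ by
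at most $\sum_{t>N}|\w k_m(t)|$, which tends to 0 as $N\to\infty$.
\item Theorem \ref{main} also holds for the class of $x\in\ell_2$
whose Z-transform vanishes a.e.\ on any fixed nonempty open arc.
Multiplication by $e^{i\theta t}$ maps this class into $\X_H$ for
suitable $\theta$ and $\Omega$, and it preserves $\ell_1^-$, $\w\K$,
convolutions, and all the norms involved.
\end{itemize}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Brown, J.L., Jr. (1972). Uniform linear prediction of
bandlimited processes from past samples. {\it IEEE Transactions on
Information Theory} {\bf 18}, 662--664.
\item Dokuchaev, N. (2008). The predictability of band-limited,
high-frequency, and mixed processes in the presence of ideal low-pass
filters. {\it Journal of Physics A} {\bf 41}, 382002.
\item Dokuchaev, N. (2012a). On predictors for band-limited and
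high-frequency time series. {\it Signal Processing} {\bf 92},
2571--2575. arXiv:1112.0100.
\item Dokuchaev, N. (2012b). Predictors for discrete time processes
with energy decay on higher frequencies. {\it IEEE Transactions on
Signal Processing} {\bf 60}, 6027--6030. arXiv:1112.1478.
\item Dokuchaev, N. (2023). Near-ideal predictors and causal filters
for discrete time signals. arXiv:2302.14255.
\item Huang, W., and Zhang, H. (2026). Sharp rates for optimal
recovery of bandlimited functions from localized oversampling.
arXiv:2611.11461.
\item Kuhn, H. (1964). Ein elementarer Beweis des Weierstrassschen
Approximationssatzes. {\it Archiv der Mathematik} {\bf 15}, 316--317.
\item Romanov, E., and Ordentlich, O. (2019). Above the Nyquist rate,
modulo folding does not hurt. arXiv:1903.12289.
\item Vaidyanathan, P.P. (1987). On predicting a band-limited signal
based on past sample values. {\it Proceedings of the IEEE} {\bf 75},
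1125--1127.
\item Wainstein, L.A., and Zubakov, V.D. (1962). {\it Extraction of
Signals from Noise}. Prentice-Hall, Englewood Cliffs, NJ.
\end{list}

\end{document}
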